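# Approximate controllability of the linearized equation of a loaded membrane with strong viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract** The equation of a membrane with strong viscosity is linearized at a loaded equilibrium, and we ask from which open sets it is approximately controllable. For a ball in $\mathbf R^n$, $n\ge2$, under an analytic, positive, radial and nondecreasing load, such as a uniform pressure, we describe explicit regions, called shadows, on whose relatively compact subsets controllability fails at every time. For $n=2$, all neighborhoods of a compact connected set give controllability if and only if the set lies in no shadow. In any smooth bounded domain, a suitable arbitrarily small load destroys controllability from a given non-dense open set.

*Key words:* Membrane with strong viscosity; Approximate controllability; Unique continuation; Equation of mixed type

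## 1 Introduction

The height $y$ of a clamped membrane with viscosity $\mu>0$, under a static load $f$ and a control $v$ acting on an open set $\omega$, obeys

$$\frac{\partial^2y}{\partial t^2}-\operatorname{div}\Big(\frac{\nabla y}{\sqrt{1+|\nabla y|^2}}\Big)-\mu\Delta\frac{\partial y}{\partial t}=f+\chi_\omega v. \tag{1.1}$$

Hwang and Nakagiri [9] computed the Gâteaux derivative of $v\to y(v)$ and derived optimality conditions from it. We ask about the range of this derivative. If the membrane starts at an equilibrium, for which $\omega$ are the first variations of the terminal position and velocity dense in the energy space?

For $f=0$ the linearized equation is the Kelvin–Voigt wave equation. Fixed localized controls do not give null controllability (Rosier and Rouchon [13], Chaves-Silva, Rosier and Zuazua [3]), but every nonempty open $\omega$ gives approximate controllability in every time. See Larez, Leiva and Rebaza [10] for the analogous result with square root damping. These positive results concern dampings which commute with the stiffness. A load destroys this property. Variable coefficients are known to produce an interval of continuous spectrum in one dimension (Guo, Wang and Zhang [7]), but we know of no resulting geometric condition for approximate controllability.

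We find such a condition for a smooth equilibrium in a ball of $\mathbf R^n$, $n\ge2$, whose load is analytic, positive, radial and nondecreasing. The spherical cap is the main example. The condition depends neither on $\mu$ nor on the control time.

- Controllability fails if $\overline\omega$ lies in one of the shadows (2.5). For $n=2$, a connected $\omega$ lying in no shadow gives controllability.
- All neighborhoods of a radial segment give controllability exactly when $\cos^3\alpha_-\ge\cos\alpha_+$, where $\alpha_-,\alpha_+$ are the inclinations of the membrane at its inner and outer ends. In particular, the apex is the only point at which an arbitrarily small actuator suffices.

We also construct compactly supported motions around smooth, locally radial equilibria of non-monotone slope, in any smooth bounded domain. All results concern the linearized equation.

A tilted membrane is softer along its slope than across it, while its viscosity is isotropic. Motions whose relaxation rate lies between the two corresponding rates therefore solve an equation which is hyperbolic in space, and the shadows are bounded by its characteristics. Spectral problems which are hyperbolic in space are familiar from rotating fluids (Ralston [12]). The superposition of singular eigenfunctions goes back to van Kampen [14], and the use of spectral representations in controllability to Fattorini [6].

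## 2 Preliminaries

Let $\Omega\subset\mathbf R^n$, $n\ge2$, be a smooth bounded domain and $\omega\subset\Omega$ a nonempty open set. Let $\bar y\in C^\infty(\overline\Omega)$ be an equilibrium of (1.1) with $v=0$, vanishing on $\partial\Omega$. Put

$$a=(1+|\nabla\bar y|^2)^{-1/2},\qquad b=a^3,\qquad A=aI-a^3\,\nabla\bar y\otimes\nabla\bar y.$$

Thus $a$ is the cosine of the inclination, and $A$ has the eigenvalue $b$ along $\nabla\bar y$ and $a$ across it. By [9, Theorem 3.1], for the initial state $(\bar y,0)$ the derivative $z=Dy(0)v$ solves

$$z''-\operatorname{div}(A\nabla z)-\mu\Delta z'=\chi_\omega v,\qquad z|_{\partial\Omega}=0,\qquad z(0)=z'(0)=0. \tag{2.1}$$

Let $X$ be the complex space $H_0^1(\Omega)\times L^2(\Omega)$ with squared norm $\int(A\nabla z\cdot\nabla\bar z+|w|^2)dx$. We call $\omega$ *controlling* if the states $(z(T),z'(T))$, $v\in L^2((0,T)\times\omega)$, are dense in $X$.

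The operator $\mathcal A(z,w)=(w,\operatorname{div}(A\nabla z+\mu\nabla w))$, on its maximal domain, is invertible and generates an analytic contraction semigroup (Chen and Triggiani [4]). With $\mathcal J(z,w)=(z,-w)$, the operator $\mathcal{JA}$ is symmetric and invertible, so $\mathcal A^*=\mathcal{JAJ}$. Let $N(\omega)$ be the closed space of all $U\in X$ such that the second component of $e^{t\mathcal A}U$ vanishes in $\omega$ for all $t\ge0$. Duality and analyticity in $t$ give the following.

**Lemma 2.1** *For every $T>0$, the orthogonal complement of the terminal states of (2.1) is $\mathcal JN(\omega)$. Thus $\omega$ is controlling if and only if $N(\omega)=\{0\}$.*

The function $e^{-ct/\mu}\Phi(x)$ solves the homogeneous equation when

$$L_c\Phi:=-\operatorname{div}((A-c)\nabla\Phi)+c^2\mu^{-2}\Phi=0. \tag{2.2}$$

Until Subsection 3.3 we make the following assumption, where $r=|x|$.

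**(H)** *$\Omega=\{r<R\}$. The load $f$ is radial, real analytic on $\overline\Omega$, positive and nondecreasing in $r$, and $\sigma(r)=r\int_0^1f(rs)s^{n-1}ds$ satisfies $\sigma(R)<1$.*

The last inequality is the condition for a smooth equilibrium to exist. Then $a=\sqrt{1-\sigma^2}$, the matrix $A$ is analytic, $\sigma/r$ is nondecreasing, and $a'<0$ on $(0,R]$.

For $b(R)<c<1$ define $r_1=r_1(c)$ by $b(r_1)=c$. Define $r_2$ by $a(r_2)=c$ if $c>a(R)$, and put $r_2=R$ otherwise. The operator $L_c$ is elliptic for $r<r_1$ and for $r>r_2$. In the shell $H_c=\{r_1<r<r_2\}$ we use the variable

$$\tau_c(r)=\int_r^{r_2}\sqrt{\frac{a(s)-c}{c-b(s)}}\,\frac{ds}s. \tag{2.3}$$

There the principal part of $L_c$ is

$$(a-c)\,r^{-2}\,(\partial_\tau^2-\Delta_{S^{n-1}}). \tag{2.4}$$

For a unit vector $e$, let $\theta$ be the angle between $x$ and $e$. The *shadows* are the open sets

$$S(c,e)=\begin{cases}\{x\in H_c:\ \theta<\tau_c(r)\},& a(R)<c<1,\\ \{x\in H_c:\ \theta>\tau_c(r)\},& b(R)<c<a(R).\end{cases} \tag{2.5}$$

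**Lemma 2.2** *Under (H), $\tau_c(r_1)<\pi/2$.*

*Proof.* Put $m=c^{1/3}$. In $H_c$ we have $c-a^3\ge3a^2(m-a)$ and $dr/r\le d\sigma/\sigma\le a|da|/(1-m^2)$. Hence

$$\tau_c(r_1)\le\frac1{\sqrt3(1-m^2)}\int_c^m\sqrt{\frac{a-c}{m-a}}\,da=\frac{\pi m}{2\sqrt3}.\qquad\square$$

Let $Y$ be a spherical harmonic of degree $\ell$. For $\Phi=\phi(r)Y$, equation (2.2) becomes

$$p\phi'=\psi,\qquad\psi'=q\phi, \tag{2.6}$$

$$p=r^{n-1}(b-c),\qquad q=r^{n-1}\Big(\frac{c^2}{\mu^2}+\ell(\ell+n-2)\frac{a-c}{r^2}\Big).$$

We call $\psi$ the flux. Since $r_1$ is a simple zero of $p$, the Volterra equation

$$\phi^0(r)=1+\int_{r_1}^r\frac1{p(s)}\int_{r_1}^sq\phi^0\,ds'\,ds \tag{2.7}$$

defines a solution which is bounded near $r_1$ and has zero flux there. Near $r_1$ a second solution is $\phi^0\int dr/(p(\phi^0)^2)$. It grows logarithmically and its flux tends to $1$. So every flux has one-sided limits at $r_1$, and such a limit vanishes only for multiples of $\phi^0$.

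On balls of radius less than $r_1$ the operator $L_c$ is coercive. Solving the Dirichlet problem with datum $Y$ shows that the solutions with $\phi Y$ smooth at the origin form a line. The real ones satisfy

$$\phi(r)\psi(r)=\int_0^r(p\phi'^2+q\phi^2)\,ds. \tag{2.8}$$

This line is therefore spanned by a solution $\phi^{\rm in}$ such that $\phi^{\rm in}$ and $\psi^{\rm in}$ are positive and increasing on $(0,r_1)$, with $\psi^{\rm in}(r_1)=1$.

A *mode* is a solution of (2.6) on $(r_1,R]$ with $\phi(R)=0$, continued to $(0,r_1)$ by $\psi(r_1)\phi^{\rm in}$. Its flux is continuous, and it is determined by $\phi'(R)$. A nonzero mode does not belong to $H^1$, but averages of modes over $c$ do. Below, $\lesssim$ denotes inequality up to a factor $C(1+\ell)^M$, with $C,M$ independent of $\ell,c,r$.

**Lemma 2.3** *Assume (H). Let $r_0\le R$ and let $I\subset(b(r_0),a(r_0))$ be a compact interval. For $c\in I$ let $\phi_\ell(c,\cdot)$ be real modes whose data at $r_0$ are continuous in $c$ and satisfy $|\phi_\ell|+|\psi_\ell|\lesssim1$. Let $Y_\ell$ be harmonics of degree $\ell$ with $|Y_\ell|\le1$. Let $g_\ell$ be measurable functions with $\sup_I|g_\ell|$ finite and rapidly decreasing in $\ell$. Then*

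$$\Phi_c=\sum_\ell g_\ell(c)\,\phi_\ell(c,r)\,Y_\ell$$

*solves (2.2) in $\mathcal D'(\Omega)$ and is smooth for $r_1<r\le R$. If $\Phi_c=0$ in $\omega$ for all $c\in I$, and $\Phi_c\ne0$ for a set of $c$ of positive measure, then $\dim N(\omega)=\infty$.*

*Proof.* We omit the index $\ell$. On $(r_1,r_2]$ put $P=-p>0$ and $E=\psi^2+Pq\phi^2$. Here $q\ge r^{n-1}c^2/\mu^2$ and $E'=(Pq)'\phi^2$.

On $(r_1,r_0]$ we have $P'>0$ and $|q'|\le Cq$, so $E'\ge-CE$. On $[r_0,r_2]$ we have $P'\le CP$ and $q'\le Cq$, so $E'\le CE$. Thus $E\le CE(r_0)\lesssim1$ on $(r_1,r_2]$.

If $r_2<R$, the function

$$\frac{c-a}{r^2}=\frac{\sigma^2-(1-c^2)}{r^2(c+a)}$$

increases on $[r_2,R]$. Hence there is $r_3$ with $0\le q\le C$ on $[r_2,r_3]$ and $q\le0$ on $(r_3,R]$. On the first interval (2.6) has bounded coefficients. On the second, $(\phi\psi)'\le0$ and $\phi(R)=0$ give $\phi\psi\ge0$, so $\phi^2$ and $\psi^2$ decrease.

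Next let $\rho=\frac12\min_Ir_1$. From $1\ge\int_\rho^{r_1}q\phi^{\rm in}dr$ we get $\phi^{\rm in}(\rho)\le C$. Then (2.8) gives $\|\phi Y\|_{H^1(r<\rho)}\lesssim1$. Integrating $\phi'=\psi/p$, we obtain on $[\rho,R]$

$$|\psi|\lesssim1,\qquad|\phi|\lesssim1+\big|\log|r-r_1|\big|.$$

By (2.6), $|\psi(r)-\psi(r_1)|/|r-r_1|$ has the same logarithmic bound. With $\gamma_1=\psi(r_1)/(r_1^{n-1}b'(r_1))$, it follows that

$$\phi=\gamma_1(c)\log|b(r)-c|+\gamma_2(c)\chi_{\{b(r)<c\}}+h(c,r), \tag{2.9}$$

where $|\gamma_1|+|\gamma_2|+\|h(c,\cdot)\|_{H^1(\rho,R)}\lesssim1$. Multiplication by $p$ removes the Dirac mass and the principal value in $\phi'$, and $\psi$ is continuous. So (2.6) holds across $r_1$ in the sense of distributions. The bounds give convergence of the series in $L^2(\Omega)$ and, by (2.6), local uniform convergence of all derivatives for $r_1<r\le R$.

Multiply (2.9) by $g\in L^2(I)$, extended by zero, and integrate in $c$. The first two terms have the $r$-derivative

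$$b'(r)\Big(\mathrm{p.v.}\!\int\frac{(g\gamma_1)(c)}{b(r)-c}\,dc-(g\gamma_2)(b(r))\Big).$$

The Hilbert transform is bounded in $L^2$, and $b$ is a diffeomorphism on $[\rho,R]$. Therefore $\|\int_Ig\phi Y\,dc\|_{H_0^1}\lesssim\|g\|_{L^2}$.

Consequently, for every $m\in L^\infty(I)$,

$$z(t)=\int_Ie^{-ct/\mu}m(c)\Phi_c\,dc \tag{2.10}$$

belongs to $C^\infty(\mathbf R;H_0^1(\Omega))$, solves the homogeneous equation and vanishes in $\omega$. Thus $(z(0),z'(0))\in N(\omega)$. If this vector is zero, then $z\equiv0$, and uniqueness of the Laplace transform gives $m(c)\Phi_c=0$ a.e. Hence $\dim N(\omega)=\infty$. $\square$

## 3 Approximate controllability problems

We begin with a converse of Lemma 2.3.

**Theorem 3.1** *Assume (H) and $N(\omega)\neq\{0\}$. Then for uncountably many $c\in(b(R),1)$, equation (2.2) has a nonzero solution $\Phi\in\mathcal D'(\Omega)$ which vanishes in $\omega$ and whose spherical harmonic coefficients are modes.*

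*Proof.* Write $N=N(\omega)$.

*Step 1. $N$ contains no eigenvector of $\mathcal A$.* Such a vector has the form $(z,sz)$ with $s\ne0$, where $z=0$ in $\omega$ and $L_cz=0$ for $c=-\mu s$.

If $c\in\mathbf C\setminus(b(R),1)$, then $L_c$ is elliptic with analytic coefficients in the connected set $\Omega\setminus\{0\}$. So $z$ is analytic there, and $z=0$.

If $c\in(b(R),1)$, each coefficient $\phi$ of $z$ is a mode which is in $H^1$ near $r_1$. Since $\psi/p\in L^2$, we have $\psi(r_1)=0$. Thus $\phi=0$ for $r<r_1$, and by continuity $\phi=\phi(r_1)\phi^0=0$ for $r>r_1$.

*Step 2. $\mathcal A$ is bounded on $N$.* For $U=(z_0,w_0)\in N$ put $F(s)=(s-\mathcal A)^{-1}U=(z,sz-z_0)$, where

$$L_{-\mu s}z=h:=w_0+sz_0-\mu\Delta z_0.$$

For $c\notin[b(R),1]$ the principal part of $L_c:H_0^1\to H^{-1}$ is invertible by the Lax–Milgram theorem. By the analytic Fredholm theorem, $F$ is meromorphic outside $[-1/\mu,-b(R)/\mu]$. Its values lie in $N$ for $\operatorname{Re}s>0$, and hence everywhere. The leading coefficient at a pole would be an eigenvector in $N$, so $F$ has no poles.

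Let $|s|\ge4/\mu$ and $\operatorname{Im}s\ne0$. Put $d_0=\|z\|_{L^2}^2$, $d_1=\|\nabla z\|_{L^2}^2$ and $d_2=\int A\nabla z\cdot\nabla\bar z\le d_1$. Then

$$sd_0+\mu d_1+d_2/s=\zeta:=\langle h,z\rangle/s.$$

This identity and its imaginary part give

$$\frac\mu2d_1\le|s|d_0+|\zeta|,\qquad d_0\le\frac{d_1}{|s|^2}+\frac{|\zeta|}{|\operatorname{Im}s|}.$$

Hence $\mu d_1\le8|\langle h,z\rangle|/|\operatorname{Im}s|$, and $\|F(s)\|\le C|s|^2/|\operatorname{Im}s|$.

On large circles $|s|=M$ we therefore have $\|(1-s^2/M^2)F(s)\|\le CM$. The Laurent coefficients of $F$ at infinity satisfy $F_j-M^{-2}F_{j-2}=O(M^{1-j})$, so $F_j=0$ for $j\ge2$. Since $sF(s)\to U$ as $s\to+\infty$, we get

$$F(s)=U/s+F_{-2}/s^2+\cdots.$$

Now $\mathcal A(sF)=s(sF-U)\to F_{-2}$. As $\mathcal A$ is closed, $U\in D(\mathcal A)$ and $\mathcal AU=F_{-2}\in N$. By the closed graph theorem $\mathcal B=-\mu\mathcal A|_N$ is bounded. Its spectrum lies in $[b(R),1]$, by Step 1 and the holomorphy of $F$.

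*Step 3. $\mathcal B$ is self-adjoint for an equivalent scalar product.* It is symmetric for

$$[U,V]=(\mathcal JU,V)_X=(U,V)_X-2(w_U,w_V)_{L^2}.$$

The second component $w_U$ is the first component of $\mathcal AU$. By Step 2, $U\to w_U$ is thus compact from $N$ to $L^2$. So on $N$ the form has a finite-dimensional kernel and a finite number $j$ of negative squares. The kernel is $\mathcal B$-invariant, hence zero by Step 1.

Pontryagin's theorem [2, Chapter IX] states that a self-adjoint operator in such a space has a $j$-dimensional nonpositive invariant subspace. Step 1 forces $j=0$, which proves the assertion.

*Step 4. Expansion in generalized eigenfunctions* (cf. Berezanskii [1]). Fix $U\in N\setminus\{0\}$. Its scalar spectral measure $\lambda$ has no atoms, by Step 1. For $g\in L^2(\lambda)$ write $g(\mathcal B)U=(z_g,w_g)$. Then $w_g=-z_{cg}/\mu$, so all $z_g$ vanish in $\omega$, and

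$$-\operatorname{div}(A\nabla z_g)+\Delta z_{cg}+\mu^{-2}z_{c^2g}=0. \tag{3.1}$$

The embedding $H_0^1(\Omega)\subset H^{-n}(\Omega)$ is Hilbert–Schmidt. Hence $z_g=\int g\Phi_c\,d\lambda$ with $\Phi\in L^2(\lambda;H^{-n})$, and $\Phi\neq0$ because $U\ne0$. Using countably many test functions, we find that $L_c\Phi_c=0$ and $\Phi_c|_\omega=0$ for $\lambda$-a.e. $c$.

The embeddings $H^1(\varepsilon,R)\subset L^2(\varepsilon,R)$ are also Hilbert–Schmidt. So for a.e. $c$ each coefficient $\phi$ of $\Phi_c$ lies in $L^2_{\rm loc}(0,R]$. From (3.1) and $z_g\in H_0^1$ we obtain

$$\int_0^R\phi\,\big((p\zeta')'-q\zeta\big)\,dr=0$$

for smooth $\zeta$ vanishing near $0$ and at $R$. Thus $\psi$ is continuous and $\phi(R)=0$. Also $\Phi_c$ is smooth near the origin by ellipticity, so $\phi$ is a mode. Every set of positive $\lambda$-measure is uncountable, and the theorem follows. $\square$

**Remark 3.1** For $f=0$, Steps 1–3 apply in any domain, with $[b(R),1]$ replaced by $\{1\}$, since $L_1=\mu^{-2}$ is injective. A self-adjoint operator with one-point spectrum has an eigenvector. This recovers $N(\omega)=\{0\}$ for the flat membrane.

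We now treat control regions inside a shadow, control regions lying in no shadow, and finally equilibria which violate (H).

### 3.1 Case of control regions inside a shadow

Let $\overline\omega\subset S(c_0,e)$. Put $\nu=(n-2)/2$ and $k_\ell=\ell+\nu$. Let $Z_\ell(\theta)$ be the zonal harmonic with $Z_\ell(0)=1$. We shall apply Lemma 2.3 with $Y_\ell=Z_\ell$ on a short interval $I$ around $c_0$.

Suppose first that $c_0<a(R)$. Choose $I$ and $\varepsilon>0$ so that $\overline\omega\subset H_c$ and $\theta>\tau_c+\varepsilon$ on $\overline\omega$ for $c\in I$. Take $r_0=R$ and $\phi_\ell'(R)=1$. Let $\sum g_\ell Z_\ell$ be a nonzero smooth function supported in $\theta\le\varepsilon$. The Cauchy data of $\Phi_c$ on $r=R$ are supported in the same set. By (2.4) and finite speed of propagation, $\Phi_c=0$ in $\omega$, and Lemma 2.3 applies.

Suppose next that $c_0>a(R)$. An elliptic shell now separates $H_c$ from the boundary, so the Cauchy data cannot be localized directly. Choose $I\subset(a(R),1)$, $r_0$ and $\varepsilon>0$ so that, for $c\in I$ and $x\in\overline\omega$,

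$$r_1<r_0<r<r_2,\qquad\theta<\tau_c(r)-2\varepsilon. \tag{3.2}$$

Write $\tau_0=\tau_c(r_0)$. On $[r_0,R]$ the function $u=(-p)^{1/2}\phi$ satisfies

$$u''=(k_\ell^2\kappa+\kappa_0)u,\qquad\kappa=\frac{c-a}{r^2(c-b)}.$$

Here $\kappa_0$ is smooth and independent of $\ell$, and $\kappa/(r-r_2)$ is smooth and positive. For $\ell\ge1$ normalize the mode by requiring that $\phi_\ell'(R)>0$ and that

$$(\alpha_\ell,\beta_\ell)=\Big(\phi_\ell(r_0),\ \frac{\phi_\ell'(r_0)}{k_\ell|\kappa(r_0)|^{1/2}}\Big)$$

be a unit vector.

By the simple turning point theorem (Olver [11, Chapter 11]), the equation for $u$ has two solutions approximated, together with their derivatives, by the Airy functions Ai and Bi. The errors are $O(1/\ell)$ relative to the amplitudes. At $R$ the first solution is exponentially small and the second is exponentially large. Hence, up to a factor, the solution vanishing at $R$ is the first one plus an exponentially small multiple of the second. The asymptotics of Ai on the negative axis give, for each fixed $c$,

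$$(\alpha_\ell,\beta_\ell)=\pm\big(\cos(k_\ell\tau_0-\tfrac\pi4),\ \sin(k_\ell\tau_0-\tfrac\pi4)\big)+O(1/\ell).$$

Therefore, uniformly in the auxiliary variable $t$,

$$e_\ell(t):=\alpha_\ell\cos k_\ell t-\beta_\ell\sin k_\ell t=\pm\cos\big(k_\ell(\tau_0+t)-\tfrac\pi4\big)+O(1/\ell). \tag{3.3}$$

Consider $\mathcal Sg=\sum g_\ell e_\ell$ as an operator from $l^2$ to $L^2(|t|<\tau_0-\varepsilon/2)$. It is bounded uniformly in $c$ by Bessel's inequality. The errors in (3.3) contribute a Hilbert–Schmidt operator. If $\mathcal S_0$ is formed from the main terms, then $\mathcal S_0\mathcal S_0^*$ has the kernel

$$\frac12\sum_\ell\cos k_\ell(t-t')+\frac12\sum_\ell\sin k_\ell(2\tau_0+t+t').$$

By Lemma 2.2, $|t-t'|<\pi$ and $2\tau_0+t+t'$ stays in a compact subset of $(0,2\pi)$. So the kernel equals $\frac\pi2\delta(t-t')$ plus a smooth function. Thus $\mathcal{SS}^*-\frac\pi2$ is compact, and the range of $\mathcal S$ has finite codimension.

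This range must then contain a nonzero function which vanishes for $|t|<\tau_0-\varepsilon$. We obtain $g=g(c)\ne0$ such that

$$\sum_\ell g_\ell e_\ell(t)=0\qquad\text{for }|t|<\tau_0-\varepsilon. \tag{3.4}$$

To choose $g$ measurably, let $M_c$ be the Gram matrix of the $e_\ell$ on the interval in (3.4). Its entries are continuous in $c$, so the projection $\Pi_c=\text{s-}\lim_j(1+jM_c)^{-1}$ onto its kernel is measurable. Since $\Pi_c\ne0$ for all $c$, some fixed column $g(c)$ of $\Pi_c$ is nonzero on a set of positive measure. It satisfies (3.4) and $|g_\ell|\le1$.

Convolve (3.4) with an even $\zeta\in C_0^\infty(-\varepsilon,\varepsilon)$ whose Fourier transform is positive. This replaces $g_\ell$ by the rapidly decreasing sequence $\hat\zeta(k_\ell)g_\ell$, which we again call $g_\ell$. Taking the even part, and the derivative of the odd part, we find

$$\sum_\ell g_\ell\phi_\ell(r_0)\cos k_\ell t=\sum_\ell g_\ell\phi_\ell'(r_0)\cos k_\ell t=0\qquad\text{for }|t|<\tau_0-2\varepsilon.$$

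For $n=2$ we have $Z_\ell=\cos k_\ell\theta$. For $n\ge3$ the Dirichlet–Mehler formula [5, (18.10.1)] reads

$$Z_\ell(\theta)=C_\nu(\sin\theta)^{1-2\nu}\int_0^\theta(\cos t-\cos\theta)^{\nu-1}\cos k_\ell t\,dt,$$

with $C_\nu$ independent of $\ell$. In both cases the Cauchy data of $\Phi_c$ on $r=r_0$ vanish for $\theta<\tau_0-2\varepsilon$. By (2.4), $\Phi_c$ vanishes in the region (3.2), which contains $\omega$. Lemma 2.3 applies again, and we have proved the following.

**Theorem 3.2** *Assume (H) and $n\ge2$. If $\overline\omega$ is contained in a shadow, then $\dim N(\omega)=\infty$. Thus for every $T>0$ the closure of the terminal states of (2.1) has infinite codimension.*

### 3.2 Case of control regions lying in no shadow

Suppose that $\omega$ is not controlling. Rescale $[r_1,R]$ to $[0,1]$ in (2.7). The resulting Volterra operator on $C[0,1]$ is analytic in $c$ and has norm $O(R-r_1)$. So for each $\ell$ the value $\phi^0(R)$ is analytic in $c$ and tends to $1$ as $c\downarrow b(R)$. It therefore has at most countably many zeros.

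Discard these zeros for all $\ell$, and also the value $a(R)$. Theorem 3.1 still provides uncountably many $c$. Fix one of them, with its solution $\Phi\ne0$.

We claim that $\Phi$ vanishes on no open subset of either elliptic region. Otherwise, by analyticity, it vanishes on the whole of that region.

- If the region is $r<r_1$, every coefficient has zero flux at $r_1$. On $(r_1,R]$ it is then a multiple of $\phi^0$ vanishing at $R$, hence zero.
- If the region is $r>r_2$, every coefficient vanishes on $(r_1,R]$ by (2.6), and hence everywhere.

Both alternatives give $\Phi=0$. The claim follows, and so

$$\omega\subset H_c. \tag{3.5}$$

Put $r_-=\inf_\omega|x|$ and $r_+=\sup_\omega|x|$. By (3.5), $b(r_-)\le c\le a(r_+)$ for more than one $c$. Therefore

$$a(r_-)^3<a(r_+). \tag{3.6}$$

Now let $n=2$ and let $\omega$ be connected. Let $\vartheta\in\mathbf R$ be the polar angle and $\Theta=\tau_c(r_1)$. Multiplying $\Phi$ by a positive function of $\tau$, we obtain a solution, periodic in $\vartheta$, of

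$$u_{\tau\tau}-u_{\vartheta\vartheta}+V(\tau)u=0$$

in the strip $0<\tau<\Theta$. It is a smooth function of $\tau$ with values in distributions of $\vartheta$ (Hörmander [8, Section 4.4]).

If $c<a(R)$, then $V$ is smooth up to $\tau=0$, where $u$ vanishes. In that case we extend $u$ oddly and $V$ evenly, and use the strip $|\tau|<\Theta$.

Put $\xi=\vartheta+\tau$ and $\eta=\vartheta-\tau$. We need the following property.

**(R)** *If $u$ vanishes on a connected open subset $O$ of the strip, then it vanishes on the part of the strip where $\xi\in\xi(O)$ and $\eta\in\eta(O)$.*

Indeed, a neighborhood of such a point lies in the $(\xi,\eta)$-rectangle circumscribed about some path in $O$ made of finitely many characteristic segments. After a slight mollification in $\vartheta$, the solution is $C^2$ and still vanishes on the path. Modify $V$ outside a compact $\tau$-interval containing the path and the neighborhood, and continue $u$ to a solution on $\mathbf R^2$.

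A solution which vanishes on two adjacent sides of a characteristic rectangle vanishes inside it, by the homogeneous Volterra equation for the Goursat problem. Adding one segment of the path at a time, we see that $u$ vanishes on the circumscribed rectangle. Removing the mollification proves (R).

Let $O$ be a component of the lift of $\omega$ to $0<\tau<\Theta$. Denote the open intervals $\xi(O)$ and $\eta(O)$ by $I_\xi$ and $I_\eta$. There are three possibilities.

1. *$I_\xi\cap I_\eta=\emptyset$.* Since $\eta<\xi$ on $O$, some $\vartheta_0$ satisfies $\eta<\vartheta_0<\xi$ on $O$, that is, $|\vartheta-\vartheta_0|<\tau$. Let $e$ have polar angle $\vartheta_0$. If $c>a(R)$, then $\omega\subset S(c,e)$. If $c<a(R)$, then $\omega\subset S(c,-e)$ by Lemma 2.2.

2. *$\vartheta_0\in I_\xi\cap I_\eta$ and $c>a(R)$.* By (R), $\Phi$ vanishes on the side $r<r_2$ near the point $(r_2,\vartheta_0)$. The circle $r=r_2$ is noncharacteristic for $L_c$, because $b(r_2)\ne c$. By Holmgren's theorem [8, Theorem 8.6.5], $\Phi$ vanishes in a full neighborhood of that point. This contradicts the claim above.

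3. *$I_\xi\cap I_\eta\ne\emptyset$ and $c<a(R)$.* By (R) and oddness, $u$ vanishes on the part of the strip in $(I_\xi\times I_\eta)\cup(I_\eta\times I_\xi)$. This set is connected, and both its projections equal $I_*=I_\xi\cup I_\eta$. By (R) again, $u$ vanishes near $\{\tau=0,\ \vartheta\in I_*\}$. If $I_*$ were longer than $2\pi$, all coefficients of $\Phi$ would vanish. So $I_*\subset(\vartheta_0,\vartheta_0+2\pi)$ for some $\vartheta_0$, which means that $\omega\subset S(c,e)$ for the corresponding $e$.

Together with (3.6), this gives the following sufficient conditions.

**Theorem 3.3** *Assume (H). Then (2.1) is approximately controllable in every time $T>0$ in each of the following cases:*

(i) *$n\ge2$ and $a(\inf_\omega|x|)^3\ge a(\sup_\omega|x|)$;*

(ii) *$n=2$, and $\omega$ is connected and is contained in no shadow.*

**Corollary 3.1** *Assume (H).*

(i) *Let $n=2$ and let $K\subset\Omega$ be nonempty, compact and connected. Every open neighborhood of $K$ is controlling if and only if $K$ is contained in no shadow.*

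(ii) *Let $n\ge2$ and $K=\{re:\ r_-\le r\le r_+\}$ with $0\le r_-\le r_+<R$. Every open neighborhood of $K$ is controlling if and only if $a(r_-)^3\ge a(r_+)$.*

*Proof.* Shadows are open, so (i) follows from Theorems 3.2 and 3.3(ii). Sufficiency in (ii) follows from Theorem 3.3(i). If the inequality fails, choose $c$ with $\max\{b(r_-),a(R)\}<c<a(r_+)$. Then $K\subset S(c,e)$, and Theorem 3.2 applies. $\square$

**Remark 3.2** Theorem 3.3(i) does not require connectedness. Two small actuators at suitable radii are thus controlling together, although neither is controlling alone. For constant $f$ we have $a^2=1-f^2r^2/n^2$. The condition in Corollary 3.1(ii) then holds whenever $r_+\ge\sqrt3\,r_-$, and it fails for all small $f>0$ if $r_+<\sqrt3\,r_-$. So the obstruction persists as the pressure tends to zero. We do not obtain a full criterion for general disconnected sets, for general sets when $n\ge3$, or for open subsets of a shadow which touch its boundary.

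**Remark 3.3** Consider (1.1) with initial state $(\bar y,0)$ and the cost

$$J(v)=\|(y(v;T),y'(v;T))-z_d\|_X^2+\alpha\|v\|^2_{L^2},\qquad\alpha>0,$$

which belongs to the class studied in [9]. By Lemma 2.1, the control $v=0$ satisfies the unconstrained optimality condition $DJ(0)=0$ exactly when $z_d\in(\bar y,0)+\mathcal JN(\omega)$. Under Theorem 3.3 this happens only for the trivial target. Under Theorem 3.2 it happens for an infinite-dimensional family of targets, for all $T$ and $\alpha$ at once.

### 3.3 Case of non-monotone slopes

We now drop (H). Let $\bar y$ be radial in a ball $D\subset\Omega$, and suppose that $b(r')<b(r'')$ for two radii $r'<r''$ in $D$. Choose a regular value $c_0\in(b(r'),b(r''))$ of $b$. For $c$ in a short interval $I$ around $c_0$, the first two zeros $r_1<r_1^*$ of $b-c$ are simple and depend smoothly on $c$.

The constructions (2.7) and (2.8) need only smooth coefficients. Take $\ell=0$ and define $\Phi_c$ as follows.

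- For $r>r_1^*$ and outside $D$, it is zero.
- On $(r_1,r_1^*)$, it is the solution of (2.7) with $r_1^*$ in place of $r_1$.
- On $(0,r_1)$, it is the multiple of $\phi^{\rm in}$ which makes the flux continuous at $r_1$.

The flux is also continuous at $r_1^*$, where it vanishes. Near each of the two zeros the representation (2.9) holds, uniformly for $c\in I$, and $b$ is a local diffeomorphism. As in Lemma 2.3, $L_c\Phi_c=0$, and (2.10) gives infinitely many independent solutions. This proves our last result.

**Theorem 3.4** *Let $\Omega\subset\mathbf R^n$, $n\ge2$, be a smooth bounded domain. Suppose that the smooth equilibrium $\bar y$ is radial in a ball $D\subset\Omega$, and that $|\nabla\bar y|$ is not a nondecreasing function of the radius there. Then the homogeneous linearized equation has an infinite-dimensional space of finite energy solutions supported in $D$ for all time. No open set disjoint from $D$ is controlling.*

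In particular, if $\omega$ is not dense in $\Omega$, we may take a ball $D\subset\Omega\setminus\overline\omega$ and any nonzero radial $\bar y\in C_0^\infty(D)$. The corresponding load can be made arbitrarily small in $C^\infty(\overline\Omega)$.

## References

[1] Yu. M. Berezanskii, Expansions in Eigenfunctions of Selfadjoint Operators, Amer. Math. Soc., 1968.

[2] J. Bognár, Indefinite Inner Product Spaces, Springer-Verlag, 1974.

[3] F. W. Chaves-Silva, L. Rosier and E. Zuazua, Null controllability of a system of viscoelasticity with a moving control, J. Math. Pures Appl., **101** (2014) 198-222.

[4] S. Chen and R. Triggiani, Proof of extensions of two conjectures on structural damping for elastic systems, Pacific J. Math., **136** (1989) 15-55.

[5] Digital Library of Mathematical Functions, NIST, Chapter 18.

[6] H. O. Fattorini, On complete controllability of linear systems, J. Differential Equations, **3** (1967) 391-402.

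[7] B.-Z. Guo, J.-M. Wang and G.-D. Zhang, Spectral analysis of a wave equation with Kelvin–Voigt damping, Z. Angew. Math. Mech., **90** (2010) 323-342.

[8] L. Hörmander, The Analysis of Linear Partial Differential Operators I, Second Edition, Springer-Verlag, 1990.

[9] J. Hwang and S. Nakagiri, Optimal control problems for the equation of motion of membrane with strong viscosity, J. Math. Anal. Appl., **321** (2006) 327-342.

[10] H. Larez, H. Leiva and J. Rebaza, Approximate controllability of a damped wave equation, Canad. Appl. Math. Quart., **20** (2012), no. 3.

[11] F. W. J. Olver, Asymptotics and Special Functions, Academic Press, 1974.

[12] J. V. Ralston, On stationary modes in inviscid rotating fluids, J. Math. Anal. Appl., **44** (1973) 366-383.

[13] L. Rosier and P. Rouchon, On the controllability of a wave equation with structural damping, Int. J. Tomogr. Stat., **5** (2007) 79-84.

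[14] N. G. van Kampen, On the theory of stationary waves in plasmas, Physica, **21** (1955) 949-963.
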